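# Power-law finite size corrections for spin glasses on random regular graphs, down to zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the average free energy density of an Ising spin glass on a random regular graph with $N$ vertices differs from its thermodynamic limit by $O(N^{-\omega})$, where $\omega>0$ is an absolute constant. The couplings are i.i.d. with finite variance, and their law is either symmetric or dominated by its antiferromagnetic part. The external fields are i.i.d. and integrable. The bound requires no assumption on replica symmetry and is uniform down to zero temperature. In particular, the expected maximum cut and independence number of a random regular graph of any fixed degree are linear in $N$ up to an error $O(N^{1-\omega})$.

## I. Introduction

Numerical knowledge of diluted spin glasses rests on extrapolation in the number of spins. In the replica symmetric phase on a random regular graph (RRG), Lucibello, Morone, Parisi, Ricci-Tersenghi and Rizzo [1] derived the law $f(N)=f_0+f_1/N+o(1/N)$ for the free energy density, with $f_1$ a sum over loops. Their sum diverges at the spin glass transition, below which they expect a correction of order $N^{-2/3}$. The same exponent is used to extrapolate ground state energies [2], while a recent analysis argues for $N^{-3/4}$ [3]. These predictions raise a more basic question: does the correction decay as a power of $N$ at all, in particular at zero temperature?

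Interpolation shows that $f_0$ exists [4,5], but controls $f(N)-f_0$ from one side only. It also gives the bounds of Refs. [6,7,8] in terms of the Mézard–Parisi functional [9]. The tightness of such bounds was recently proved for large classes of diluted models [10,11], as a statement about the limit. Sharp finite size results are known in special regimes, such as the independence number at large degree [12]. For the Sherrington–Kirkpatrick model, Aronow and Lopatto [13] obtained power-law bounds uniform in the temperature, by an argument that uses Gaussian couplings and the scalar order parameter.

We prove, under the assumptions of Section II, that
$$
|f(N)-f_0|\le C\,\big(T+\sqrt{\mathbb EJ^2}\big)\,N^{-\omega}\qquad\text{for all }T\ge0 .\tag{1}
$$
Here $C$ depends only on the degree and $\omega>0$ is an absolute constant. Our value of $\omega$ is very small, and we do not determine the true exponent.

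The probabilistic argument of Ref. [1] rewires a few bonds and treats the fields entering them as independent. We prove a quantitative substitute for this independence that survives replica symmetry breaking. The difficulty is to make it uniform in $T$. The usual expansion in overlaps of $k$ replicas converges like $\tanh^k(|J|/T)$, so it needs exponentially many terms in $1/T$. We avoid it in the decoupling step by two estimates. First, the responses of hierarchical cavity fields to a bond lie close to a space of polynomial dimension, however strong the fields are. Second, polynomially many tests suffice to certify that the two ends of a bond can be decoupled.

Several tools are borrowed: the cavity scheme of Ref. [14], the random walk interpolation of Refs. [5,8], the pinning argument of Ref. [15], and perturbation by cavity fields, used for instance in Ref. [11].

Section II introduces the hierarchical formalism. Section III states the result and proves the easy inequality. Section IV formulates the two estimates, and Section V uses them in a cavity argument. They are proved in Appendices A and B.

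## II. Hierarchical formalism for random regular graphs

Let $G$ be a uniform simple $c$-regular graph on $N$ vertices, with $c\ge3$ and $cN$ even, and let
$$
\mathcal H=-\sum_{ij\in G}J_{ij}\sigma_i\sigma_j-\sum_iH_i\sigma_i,\qquad \sigma_i=\pm1 .
$$
The couplings and the fields are independent i.i.d. families. We assume $\mathbb EJ^2<\infty$, $\mathbb E|H|<\infty$ and
$$
\mathbb P(J\in I)\le\mathbb P(-J\in I)\quad\text{for all Borel }I\subset(0,\infty).\tag{2}
$$
This covers symmetric couplings and antiferromagnets, in uniform or random fields. We set $f(N)=-TN^{-1}\mathbb E\log\sum_\sigma e^{-\mathcal H/T}$ for $T>0$, and $f(N)=N^{-1}\mathbb E\min\mathcal H$ for $T=0$.

For $T>0$ write $K=J/T$. We absorb the fields into a product probability measure on the spins, with marginals proportional to $e^{H_i\sigma_i/T}$. Let $Z$ be the average of $\exp\sum K_{ij}\sigma_i\sigma_j$ under this measure. The normalization shifts $f(N)$ by a constant independent of $N$.

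### Hierarchical averages

Fix $\alpha=1-\delta\in(0,1)$ and exponents $m_\ell=\alpha^{L-\ell}$, $1\le\ell\le L$. A *hierarchical space* is a standard probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_L$, where $\mathcal F_0$ is trivial. A variable *belongs to level $\ell$* if it is revealed between $\mathcal F_{\ell-1}$ and $\mathcal F_\ell$. Define
$$
\mathcal E_L[W]=W,\qquad \mathcal E_{\ell-1}[W]=\frac1{m_\ell}\log\mathbb E\big[e^{m_\ell\mathcal E_\ell[W]}\,\big|\,\mathcal F_{\ell-1}\big],\qquad\mathcal E=\mathcal E_0 .
$$
The spins of the graph always belong to level $L$. *Quenched* variables are averaged outside $\mathcal E$. Write $X\oplus Y=\log(e^X+e^Y)$. We use four elementary facts.

**(H1)** $\mathcal E$ is monotone and is additive over summands defined on independent spaces. By Jensen's inequality it increases with the exponents.

**(H2)** The *tilt by $W$* is the measure with density $\exp\sum_\ell m_\ell(\mathcal E_\ell[W]-\mathcal E_{\ell-1}[W])$. The hierarchical average of $W'$ under it is $\mathcal E[W+W']-\mathcal E[W]$, and the same holds conditionally. If $|W|\le b$, the density is $e^{O(b)}$, and its restriction to $\mathcal F_1$ is $e^{O(m_1b)}$.

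**(H3)** $\mathbb E[e^{\theta(\mathcal E_\ell[W]-\mathcal E_{\ell-1}[W])}|\mathcal F_{\ell-1}]\le1$ for $0\le\theta\le m_\ell$.

**(H4)** If $e^{m_\ell\mathcal E_\ell[W]}\le\sum_ie^{m_\ell\mathcal E_\ell[W_i]}$ holds at some level, it holds at all earlier ones, because $s\mapsto s^\alpha$ is subadditive. This applies in particular to $W=W_1\oplus W_2$.

A *cut* is a $\sigma$-field with $\mathcal F_{\ell-1}\subset\mathcal G_\ell\subset\mathcal F_\ell$. We put
$$
V_\ell[W]=m_\ell^{-1}\log\mathbb E[e^{m_\ell\mathcal E_\ell[W]}|\mathcal G_\ell].
$$
Inserting a cut, with the exponent $m_\ell$ repeated, does not change $\mathcal E$. Hence (H1)–(H4) also hold at cuts. If $|W|\le b$, then
$$
0\le\mathcal E[W]-\mathbb EV_1[W]\le m_1b^2 .\tag{3}
$$

A *trial spin* $\tau$ is a $\pm1$ variable on a hierarchical space. With independent copies $\tau_a$ and quenched $K_a$ and $H$, the Mézard–Parisi functional is
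$$
\mathcal P(\tau)=\mathbb E\,\mathcal E\Big[\sigma\sum_{a=1}^cK_a\tau_a\Big]-\frac c2\,\mathsf e(\tau),\qquad\mathsf e(\tau)=\mathbb E\,\mathcal E[K\tau_1\tau_2],
$$
where $\sigma$ is a single spin in the field $H$. Let $\mathcal P_*=\inf_\tau\mathcal P(\tau)$.

### Parameters

All scales are tied to one small number $\epsilon\le\epsilon_0(c)$. We take
$$
B=3/\epsilon,\qquad M=\epsilon^{-40},\qquad R=\epsilon^{-220}.
$$
We let $\delta$ be the largest power of two not exceeding $\epsilon^9$, and $L$ the smallest integer for which $m_1\le\epsilon^4$. Then $L\le\epsilon^{-10}$, $m_1\asymp\epsilon^4$ and $m_1B^2=O(\epsilon^2)$.

Constants $C$ depend at most on $c$. The symbol $\mathsf P$ denotes a positive factor bounded by an absolute power of $1/\epsilon$. Both may change from line to line.

## III. Finite size corrections

**Theorem.** *There is an absolute constant $\omega>0$, and for each $c\ge3$ a constant $C$, with the following property. Under the assumptions of Section II, the limit $f_0=\lim f(N)$ exists, and (1) holds for all $T\ge0$ and all admissible $N$.*

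**Corollary.** *For each $c\ge3$ there are constants $\gamma_c$ and $\iota_c$ such that the maximum cut and the independence number of $G$ have expectations*
$$
\gamma_cN+O(N^{1-\omega})\qquad\text{and}\qquad\iota_cN+O(N^{1-\omega}).
$$
*For fixed $c$, both constants can be computed to accuracy $u$ in time $\exp(u^{-O(1)})$.*

Up to explicit linear terms, these two quantities are minus the ground state energies for $(J,H)=(-\frac12,0)$ and $(J,H)=(-\frac14,\frac{2-c}4)$. For the last assertion, enumerate all graphs of size $O(u^{-1/\omega})$.

The theorem follows from a statement in which the temperature enters only polynomially.

**Proposition 1.** *There is an absolute constant $A_0$ with the following property. Let $\epsilon\le\epsilon_0(c)$. Suppose that $K$ satisfies (2) and takes at most $1/\epsilon$ values, all in $[-1/\epsilon,1/\epsilon]$. Then*
$$
|N^{-1}\mathbb E\log Z-\mathcal P_*|\le\epsilon\qquad\text{for all }N\ge\epsilon^{-A_0}.
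$$

*Proof of the theorem.* By scaling, assume $T\le1$ and $\mathbb EJ^2\le1$. Put $u=\epsilon^{1/3}$. Replacing $T$ by $\max(T,u)$ changes $f(N)$ by at most $u\log2$.

Set $J$ to zero if $|J|>1/u$, and otherwise round it towards zero to a multiple of $u$. This preserves (2) and changes $f(N)$ by at most $cu$. Proposition 1 now gives $|f(N)-f(N')|\le Cu$ for all $N,N'\ge u^{-3A_0}$. This proves (1) with $\omega=1/(3A_0)$ for large $N$. For bounded $N$, use that $f(N)$ is within $c/2$ of its value at $J=0$. ∎

From now on $K$ is as in Proposition 1. We use the configuration model, in which the $cN$ half-edges are assigned to $cN$ *slots* by a uniform bijection. Slots are either paired into bonds or left free.

Swapping two slots, or resampling one coupling or field, changes $\log Z$ by $O(B)$. Hence $\operatorname{Var}\log Z\le CB^2N$. The graph is simple with probability bounded below [16], so conditioning on simplicity changes $\mathbb E\log Z$ by $O(B\sqrt N)$.

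The next lemma is the standard convexity estimate [6,7]. It is the only place where (2) is used.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_\nu$ be spins on a hierarchical space, and let $\tau$ be an independent trial spin. For independent uniform indices $i,j$,*
$$
\mathbb E\,\mathcal E[K\sigma_i\sigma_j]-2\,\mathbb E\,\mathcal E[K\sigma_j\tau]+\mathsf e(\tau)\le0 .
$$

*Proof.* Write $e^{KSS'}=(1-\theta SS')\cosh K$ with $\theta=-\tanh K$. The functions $1-(1-u)^\alpha$ and $-\log(1-u)$ have nonnegative Taylor coefficients. Induction over the levels therefore gives
$$
\mathcal E[KSS']=\log\cosh K-\sum_{k\ge1}\theta^kc_k(S,S'),
$$
where the $c_k$ are positive semidefinite kernels on spins. By (2), $\mathbb E\theta^k\ge0$. Evaluate the quadratic form on the difference between the empirical measure of the $\sigma_i$ and that of $r$ independent copies of $\tau$, and let $r\to\infty$. ∎

*Upper bound in Proposition 1.* We follow Refs. [5,8]. Consider the system with $e$ bonds, with $s$ further slots each carrying an independent term $K\sigma\tau$, and with $\nu=cN-2e-s$ free slots. Let $g(e,s)$ be its expected hierarchical average plus $e\,\mathsf e(\tau)$. Lemma 2, applied under the tilted measure, gives
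$$
g(e,s+1)\ge\tfrac12g(e+1,s)+\tfrac12g(e,s)-CB/\nu .
$$
Iterate from $e=0$ and $s=cN-2\lceil N^{2/3}\rceil$. The number of free slots performs a simple random walk. Stop when $s=0$ or when the walk has moved by $N^{2/3}$. By Kolmogorov's inequality the second event has probability $O(N^{-1/3})$.

Since $|g|\le CBN$, we obtain $g(0,cN)\ge g(cN/2,0)-CBN^{2/3}$. By (H1) this says
$$
\mathbb E\log Z\le N\mathcal P(\tau)+CBN^{2/3}.\qquad∎
$$

## IV. Decoupling of a bond

Let $\cosh2a=e^{2|K|}$ with $a\ge0$, and let $s=\pm1$ be the sign of $K$. Checking the two cases $\sigma=\pm s\sigma'$ gives
$$
K\sigma\sigma'=r(\sigma)+r'(\sigma')+X(\sigma)\oplus Y(\sigma'),\tag{4}
$$
where $X=2a\sigma$, $Y=-2sa\sigma'$, $r'=sa\sigma'$ and $r=-a\sigma-|K|-\log2$. All four functions are bounded by $B$. It is therefore enough to understand $X\oplus Y$.

A *level-$n$ field* is a bounded real variable on a hierarchical space with levels $n,\dots,L$. For two such fields, taken independent, define
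$$
q(X)=e^{m_n\mathcal E[X]},\qquad\mathcal K(X,Y)=e^{m_n\mathcal E[X\oplus Y]},\qquad k(X,Y)=q(X)+q(Y)-\mathcal K(X,Y).
$$
By (H1) and (H4), $0\le k(X,Y)\le\min(q(X),q(Y))$. Adding the same constant $s$ to both fields multiplies $q$ and $k$ by $e^{m_ns}$.

**Proposition 3.** *There is a Hilbert space representation $k(X,Y)=\langle\psi(X),\psi(Y)\rangle$. For every $p$ there is a constant $C_p$ such that, for all sufficiently small $\delta\in\{2^{-i}\}$ and all $n\le L$, the set $\{\psi(X):q(X)\le1\}$ lies within distance $\delta^p$ of a subspace of dimension at most $\delta^{-C_p}$.*

No bound on the size of the fields appears here. The proof is in Appendix A. We use the following consequence, obtained by the greedy determinant argument familiar from Ref. [17].

**Lemma 4.** *Let $\mathcal X_n$ be the set of level-$n$ fields with $|X|\le3B$ and $q(X)\le R$. There are $F_1,\dots,F_d\in\mathcal X_n$, with $d\le\mathsf P$, and an operator $0\le\Pi\le1$ such that $\|(1-\Pi)\psi(X)\|\le1/R$ on $\mathcal X_n$. Moreover, for all level-$n$ fields,*
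$$
\langle\psi(X),\Pi\psi(Y)\rangle=\sum_{a,b}c_{ab}\,k(X,F_a)\,k(Y,F_b),\qquad|c_{ab}|\le1 .\tag{5}
$$

*Proof.* By Proposition 3 and scaling, $\psi(\mathcal X_n)$ lies within $1/(2R)$ of a subspace of dimension $d_0\le\mathsf P$. Let $\Sigma=\sum_{a\le d}\psi(F_a)\psi(F_a)^*$. Keep adding fields $F\in\mathcal X_n$ as long as one satisfies $\langle\psi(F),(1+\Sigma)^{-1}\psi(F)\rangle>R^{-2}$. At every stage,
$$
\frac d{2R^2}\le\log\det(1+\Sigma)\le d_0\log(1+dR)+\frac d{4R^2}.
$$
So the procedure stops with $d\le\mathsf P$. Take $\Pi=\Sigma(1+\Sigma)^{-1}$. Then $(c_{ab})$ is the inverse of the identity plus the Gram matrix. ∎

The *options* at level $n$ are
$$
o_0(X)=0,\qquad o_*(X)=X,\qquad o_a(X)=X\oplus F_a\quad(1\le a\le d),
$$
each use involving a fresh copy of $F_a$. Their *responses* $U_a(X)=e^{m_n\mathcal E[o_a(X)]}$ are $1$, $q(X)$ and $\mathcal K(X,F_a)$. Thus $k(X,F_a)$ is a linear combination of three responses.

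Now let $X$ and $Y$ be bounded by $B$ and defined on the *same* hierarchical space, with cuts $\mathcal G_\ell$. Given $\mathcal G_\ell$, each is a level-$\ell$ field. Let $v_\ell=m_\ell^{-1}\log\mathcal K(X,Y)$, computed for these conditional fields. This is the value that $V_\ell[X\oplus Y]$ would take if they were independent.

For $1\le\ell<L$ and an integer $|\kappa|\le B+1$, a *tester of type $(\ell,\kappa)$* on $X$ is the term $o_\xi(X-\kappa)$. Here $\xi$ is a uniformly random option of level $\ell+1$, and it belongs to that level. The new variables of each level are revealed after the cut. Let
$$
W^{\ell,\kappa}=o_\xi(X-\kappa)+o_{\xi'}(Y-\kappa)
$$
be the sum of two independent testers, and define
$$
\Gamma=\sum_{\ell,\kappa}\ \sum_{n\in\{\ell,\ell+1\}}\ \sum_{a,b}\mathbb E\,\big|\operatorname{Cov}(1_{\xi=a},1_{\xi'=b}\mid\mathcal G_n)\big| .
$$
Each term is computed under the tilt by the corresponding $W^{\ell,\kappa}$.

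**Proposition 5.** $\quad\mathcal E[X\oplus Y]\ge\mathbb Ev_1-C\epsilon^2-\mathsf P\,\Gamma^{1/4}$.

The proof is in Appendix B.

## V. Cavity argument

We now prove the lower bound in Proposition 1. Fix $N\ge\epsilon^{-A_0}$. Let $\nu$ be the even integer nearest to $N^{7/8}$, and let $\rho=\eta=N^{-1/8}$.

### The perturbation

Consider graphs on $N'\le N$ vertices with about $\nu$ free slots, and write $\sigma_j$ for the spin at slot $j$. Independently for each free slot we add two terms, built from the functions in (4).

1. *A tester.* With quenched probability $\rho$, the slot receives a quenched uniform type $(K,\ell,\kappa)$ and the term
$$
r'(\sigma_j)+o_\xi(Y(\sigma_j)-\kappa)+\eta\,(\zeta_{\ell,\xi}+\zeta_{\ell+1,\xi}).
$$
For each option $b$, the variable $\zeta_{n,b}$ is an independent uniform sign belonging to level $n$. Each sign has a quenched uniform time in $[0,1]$.

2. *Probes.* For each pair $b=(K,a)$, with $a$ an option of level 1, take a Poisson process of rate $\rho$ on $[0,2]$, belonging to level 1. Each point adds $f_b(\sigma_j)=r'(\sigma_j)+o_a(Y(\sigma_j))$. Points in $[1,2]$ also add the constant $\theta_b/m_1$. The $\theta_b$ are quenched, uniform in $[0,1]$, and common to all slots.

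Let $t$ be quenched and uniform in $[0,1]$. The cut $\mathcal G_n$ consists of $\mathcal F_{n-1}$ and those signs and Poisson points of level $n$ whose times are at most $t$.

Let $\Phi$ be the hierarchical average of $\sum K_{ij}\sigma_i\sigma_j$ plus these terms, and let $G(N',\nu)=\mathbb E\Phi$. By (H1) and the Poisson moment generating function, removing the perturbation from one slot changes $\Phi$ by at most $\mathsf P$, and its expectation by at most $\mathsf P\rho$. Bounded differences give $\operatorname{Var}(\Phi\mid\theta)\le\mathsf PN$.

The *base system* has $N'$ vertices and $\nu'=\nu+2c$ free slots. Let $Q$ be its tilted measure. Given $\theta$, define a trial spin $\tau$ as follows. At level 1, draw the remaining quenched variables of the base system, a uniform free slot $j$, and the level-1 variables under $Q$. Continue under $Q$ and set $\tau=\sigma_j$. The law of $\tau$ depends only on $\theta$ and the parameters.

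An *extension* $Q'$ is a tilt of $Q$ by a term bounded by $CB$. This term may involve new spins, fresh copies of $\tau$ or of options, and the spins at uniformly chosen free slots. New variables are revealed after the cut of their level.

Fix an extension, a value of $K$, a variable $X$ of the extension with $|X|\le B$, and a fresh uniform free slot $j$. We use the following notation.

- $Q_j$ is the tilt of $Q'$ by $r'(\sigma_j)$.
- $\Gamma_j$ is the quantity $\Gamma$ for $X$ and $Y(\sigma_j)$ under $Q_j$.
- $X^\circ$ and $X^j$ are the level-1 fields obtained from $X$ under $Q'(\cdot|\mathcal G_1)$ and $Q_j(\cdot|\mathcal G_1)$.
- $U_{j,b}=e^{m_1V_1[f_b(\sigma_j)]}$ under $Q'$, and $\bar U_b=e^{m_1\mathcal E[f_b(\tau)]}$.

**Lemma 6.** *Averaged over $Q'$ and all quenched variables, each of*
$$
\Gamma_j,\qquad\max_a|U_a(X^j)-U_a(X^\circ)|,\qquad\max_b|\mathbb E_jU_{j,b}-\bar U_b|
$$
*is at most $\mathsf PN^{-1/16}$.*

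*Proof. First quantity.* Fix a type $(K,\ell,\kappa)$, an index $n\in\{\ell,\ell+1\}$ and an option $b$. Add a tester of type $(\ell,\kappa)$ on $X$ to the extension. Suppose that $s\ge1$ slots carry testers of the given type, and let $I_1,\dots,I_s$ indicate that these choose $b$. Define
$$
\mathsf B(I,I')=\sum_{p\ge n}m_p\,\mathbb E[\Delta_pI\,\Delta_pI'\mid\mathcal G_n],
$$
where $\Delta_p$ are the martingale differences along $\mathcal G_n\subset\mathcal F_n\subset\mathcal F_{n+1}\subset\cdots$.

Let $0\le I\le1$ be a function of the testers' choices. Revealing the sign $\zeta_{n,b}$ of tester $i$ selects between the tilts by $\pm\eta I_i$, each with probability $\frac12+O(\eta)$. The density of such a tilt is $1\pm\eta\sum_pm_p\Delta_pI_i+O(\eta^2)$, and at most two terms of this sum are nonzero. Hence the martingale $t\mapsto\mathbb E[I|\mathcal G_n]$ jumps by $\pm\eta\,\mathsf B(I,I_i)+O(\eta^2)$. Whether that sign is already known changes $\mathsf B$ only by $O(\eta)$.

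The expected squared jumps sum to at most one, and their times are uniform. Therefore
$$
\frac1s\sum_i\mathbb E\,\mathsf B(I,I_i)^2\le C\Big(\frac1{s\eta^2}+\eta^2\Big).
$$
Apply this with $I=I_{i'}$ for every $i'$. For $S=\sum_i\pm I_i$ with $\mathcal G_n$-measurable signs, we have $m_1\operatorname{Var}(S|\mathcal G_n)\le\sum_{i,i'}|\mathsf B(I_i,I_{i'})|$. Choose the signs to match those of the covariances with $I$ and use Cauchy–Schwarz:
$$
\frac1s\sum_i\mathbb E|\operatorname{Cov}(I,I_i|\mathcal G_n)|\le\mathsf P\Big(\frac1{s\eta^2}+\eta^2\Big)^{1/4}.\tag{6}
$$

Take for $I$ the indicator of a choice of the tester on $X$. A slot carries no tester with probability $1-\rho$. Adding a tester to such a slot reproduces the law of the system conditioned on having one there. By (H2), omitting the signs of that tester changes the covariance by $O(\eta)$. Since $\mathbb Es\ge\rho\nu/\mathsf P$, Eq. (6) and concavity bound the corresponding term of $\mathbb E\Gamma_j$ by
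$$
C(\rho+\eta)+\mathsf P\big((\rho\nu\eta^2)^{-1}+\eta^2\big)^{1/4}\le\mathsf PN^{-1/16}.
$$
There are at most $\mathsf P$ terms.

*Second quantity.* As a function of $t$, $U_a(X^\circ)$ is a martingale with values in $[\frac12,2]$. Under $Q'$, a probe $(K,0)$ arrives at slot $j$ with intensity $\rho U_{j,(K,0)}\ge\rho/2$. The martingale then jumps to $U_a(X^j)$. Its quadratic variation gives
$$
\mathbb E\,(U_a(X^j)-U_a(X^\circ))^2\le C/(\rho\nu).
$$

*Third quantity.* Let $n_b$ count the probes of type $b$ in $[1,2]$. Mecke's formula for Poisson processes gives
$$
\mathbb E_{Q'}[n_b|\mathcal G_1]=\rho\nu'e^{\theta_b}\,\mathbb E_jU_{j,b}.
$$
The function $\phi=m_1\Phi$ is convex in $\theta_b$, with $\phi'=\mathbb E_Qn_b$ and $\phi''=\operatorname{Var}_Qn_b$. Also $0\le\phi'\le C\rho\nu$ for $\theta_b\in[-1,2]$. Hence $\int_0^1\phi''\,d\theta_b\le C\rho\nu$.

Let $\bar\phi=\mathbb E[\phi|\theta]$. By the definition of $\tau$, $\bar\phi'=\rho\nu'e^{\theta_b}\bar U_b$. Comparing derivatives with difference quotients of step $\eta$ gives
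$$
\mathbb E|\phi'-\bar\phi'|\le\mathsf P\sqrt N/\eta+C\eta\rho\nu .
$$
Thus $n_b/(\rho\nu'e^{\theta_b})$ is within $\mathsf PN^{-1/8}$ of $\bar U_b$ in mean under $Q$. The same holds under $Q'$, whose density on $\mathcal F_1$ is bounded by (H2). Conditioning on $\mathcal G_1$ completes the proof. ∎

### Replacing a cavity spin by a trial spin

For a level-1 field $X'$ bounded by $B$ and independent of everything else, put
$$
w_j(X')=V_1[r'(\sigma_j)+X'\oplus Y(\sigma_j)],\qquad w_\tau(X')=\mathcal E[r'(\tau)+X'\oplus Y(\tau)],
$$
the first computed under $Q'$. All level-1 fields bounded by $B$ lie in $\mathcal X_1$. Lemma 4 and (H2) therefore give
$$
e^{m_1w_j(X')}=\sum_{a,b}d_{ab}\,U_a(X')\,U_{j,b}+O(1/R),\qquad|d_{ab}|\le\mathsf P .
$$
The same formula holds for $w_\tau$, with $\bar U_b$ in place of $U_{j,b}$. Moreover $e^{m_1w}=1+m_1w+O(m_1^2B^2)$ for $|w|\le CB$. Set $\mathsf r=C\epsilon^2+\mathsf PN^{-1/64}$. Lemma 6 yields
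$$
\mathbb E\sup_{X'}|\mathbb E_jw_j(X')-w_\tau(X')|\le\mathsf r,\qquad\mathbb E|w_j(X^j)-w_j(X^\circ)|\le\mathsf r .\tag{7}
$$

We claim that, for any extension and any spin $\sigma$ in it,
$$
\mathbb E\,\mathcal E^{Q'}[K\sigma\sigma_j]\ge\mathbb E\,\mathcal E^{Q'}[K\sigma\tau]-\mathsf r .\tag{8}
$$
Fix $K$, use (4), and absorb $r(\sigma)$ into the extension. The left side becomes
$$
\mathcal E^{Q'}[r'(\sigma_j)]+\mathcal E^{Q_j}[X\oplus Y(\sigma_j)].
$$
Apply Proposition 5 to the second term. Here $V_1[r'(\sigma_j)]+v_1=w_j(X^j)$, and $dQ_j/dQ'=1+O(m_1B)$ on $\mathcal G_1$. By (3) and Lemma 6, the left side of (8) is therefore at least $\mathbb Ew_j(X^j)-\mathsf r$. By (7) this is at least $\mathbb Ew_\tau(X^\circ)-\mathsf r$. A last use of (3) proves (8).

For bonds between two free slots we need the opposite inequality. Apply the first estimate in (7), taking for $X'$ the field $X(\tau)$ tilted by $r(\tau)$. With (3), this gives $\mathbb E\,\mathcal E^{Q'}[K\sigma_j\tau]\le\mathbb E\,\mathsf e(\tau)+\mathsf r$. Lemma 2 then gives
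$$
\mathbb E\,\mathcal E^{Q'}[K\sigma_i\sigma_j]\le\mathbb E\,\mathsf e(\tau)+\mathsf r .\tag{9}
$$

### Adding two vertices

Adding $c$ random bonds to the base system gives the system $(N',\nu)$. Attaching two new vertices to $2c$ free slots gives the system $(N'+2,\nu)$, conditioned on the half-edges of these vertices lying in $2c$ distinct bonds.

That condition fails with probability $O(\nu/N')$. When it fails, it can be restored by permuting at most $4c$ slots, so it affects $G$ by at most $\mathsf P\nu/N'$. Choosing the slots independently, and keeping their perturbations, costs at most $\mathsf P(1/\nu+\rho)$.

Apply (8) successively to the $2c$ bonds of the new vertices, and (9) successively to the $c$ added bonds. After the replacements the new vertices are independent of the base system and of each other. By (H1),
$$
G(N'+2,\nu)-G(N',\nu)\ge2\mathcal P_*-\mathsf r-\mathsf P\nu/N'.
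$$
Sum over $N'\equiv N\pmod2$ between $\nu$ and $N-2$. The initial value of $G$ and the difference $G(N,\nu)-\mathbb E\log Z$ are both $O(\mathsf P\nu)$. Hence
$$
N^{-1}\mathbb E\log Z\ge\mathcal P_*-C\epsilon^2-\mathsf PN^{-1/64}.
$$
For a sufficiently large absolute $A_0$, this completes the proof of Proposition 1. ∎

## VI. Conclusions

For couplings of finite variance satisfying (2), finite size corrections on random regular graphs decay at least as a fixed power of $N$. The exponent is the same for all degrees, fields and temperatures, including critical points and ground states. In particular, logarithmically slow convergence is excluded for the maximum cut and the independence ratio.

We have not proved a lower bound on the correction in the glass phase, and our estimates cannot distinguish between the proposed exponents $2/3$ and $3/4$. Propositions 3 and 5 involve neither the graph nor the sign of the couplings, so they may be useful for other models with binary variables.

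## Appendix A: Dimension of the space of cavity fields

We prove Proposition 3. In this appendix *polynomial* means at most $\delta^{-C}$, with $C$ depending only on $p$. We make four truncations, at thresholds $\Lambda_1,\dots,\Lambda_4$. Each threshold is a multiple of $\log(1/\delta)$, chosen large in terms of $p$ and the preceding ones. The exponentially weighted bounds below then make each error smaller than any prescribed power of $\delta$.

### 1. Expansion in trees

Put $h_j=\mathcal E_j[X]$, $h'_j=\mathcal E_j[Y]$ and $\hat k=k/\sqrt{q(X)q(Y)}$. At level $L$ we have $\hat k=0$. For $n<L$ the definition of $\mathcal E$ gives
$$
\hat k_n=\mathbb E\Big[e^{m_n(h_n-h_{n-1})/2}\,e^{m_n(h'_n-h'_{n-1})/2}\sum_{r\ge0}w_r\,\kappa_r\big(m_{n+1}(h_n-h_n')\big)\,\hat k_{n+1}^{\,r}\Big].\tag{A1}
$$
Here $\hat k_{n+1}$ is evaluated on the conditional fields. The coefficients are defined by $\kappa_r(0)=1$ and
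$$
\sum_rw_r\kappa_r(s)z^r=2\cosh(\alpha s/2)-\big(2\cosh(s/2)-z\big)^\alpha .
$$
In particular $\sum w_rz^r=2-(2-z)^\alpha$, so $(w_r)$ is a probability distribution, with $w_1\ge1-2\delta$.

For $r\ge1$ we have $\kappa_r(s)=\cosh(s/2)^{\alpha-r}$. All the $\kappa_r$ are positive definite. For $r\ge1$ this follows from the Laplace representation of $(q+q')^{\alpha-r}$. For $r=0$ it follows from
$$
q^\alpha+q'^\alpha-(q+q')^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-zq})(1-e^{-zq'})\,z^{-1-\alpha}dz .
$$

Iterating (A1) gives a sum over plane trees $\mathcal T$. Each has an initial vertex at depth $n-1$ with one child, and all depths are less than $L$. A non-initial vertex with $r$ children has weight $w_r$, and $w_{\mathcal T}$ is the product of these weights.

Run the process $h$ on $\mathcal T$, with conditionally independent branches, and weight each step by $e^{m_j(h_j-h_{j-1})/2}$. By (H3) this defines a sub-probability measure $\mathsf S$. Then
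$$
\psi(X)=\sqrt{q(X)}\ \bigoplus_{\mathcal T}\sqrt{w_{\mathcal T}}\ \mathsf S\Big[\bigotimes_v\Psi_v(h_v)\Big],
$$
where $\Psi_v$ is a unit feature vector for the kernel at $v$. This proves the first assertion. For the second, we may assume $\delta^{2p}\le q(X)\le1$ and drop the factor $\sqrt{q(X)}$.

### 2. Truncating the trees and the values of the field

Divide the depths into *cells* of $1/\delta$ consecutive depths, starting at $n-1$. Call a vertex a *node* if it lies at the first depth of a cell, or if it does not have exactly one child. Nodes of the first kind are *fixed*, and the others are *free*.

Let $r_*$ be the number of vertices that do not have exactly one child. Induction on the height gives
$$
\sum_{\mathcal T}w_{\mathcal T}\,e^{(r_*+\delta\,\#\text{non-initial vertices})/20}\le3/2 .
$$
Indeed, $\sum w_r(3/2)^r\le3/2-\delta/3$, and the terms with $r\ne1$ contribute at most $3\delta$.

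The number of nodes is at most $1+2r_*+\delta\,\#\text{vertices}$. We may therefore keep only trees with at most $\Lambda_1$ nodes. Their *skeletons*, the plane trees of nodes with the fixed ones marked, are polynomially many. A skeleton determines the cell of each node, and $\mathcal T$ is then determined by the depths of the free nodes.

For a node $v$, let $\mu_v=m_{j+1}$, where $j$ is the first depth of its cell. The kernels in this cell have scales in $[\mu_v,3\mu_v]$. Insert the partition of unity
$$
1=\sum_{a_v\in\mathbb Z}\chi(\mu_vh_v-a_v),\qquad\chi(s)=(1-|s|)_+ .
$$
If $u$ is the parent node of $v$, the *segment* of $v$ consists of the vertices after $u$ up to and including $v$. Let $b_v\ge1$ be the smallest power of two such that $|\mu_uh-a_u|\le b_v$ along this segment.

By (H3), both processes $\exp\sum_j\frac12(m_j\pm\mu_u)(h_j-h_{j-1})$ are supermartingales along the segment. Hence, conditionally on the past,
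$$
\mathsf S\big[\max\mu_u|h-h_u|\ge s\big]\le2e^{-s/2}.
$$
It follows that $\mathsf S[e^{\sum b_v/8}]\le C^{\Lambda_1}$. We may thus restrict to $\sum b_v\le\Lambda_2$.

The initial $a_v$ has $O(\log(1/\delta))$ possible values. Given $a_u$ and $b_v$, each other $a_v$ has $O(b_v)$ possible values. Write the indicator of each value of $b_v$ as a difference of two *window* indicators, each requiring $|\mu_uh-a_u|\le b$ along the segment.

Up to a negligible error, $\psi$ is now a signed sum of polynomially many *pieces*. Each piece has a given skeleton, given $a_v$, and given windows $b_v$ with $\sum b_v\le\Lambda_2$. It suffices to approximate each piece to any prescribed power of $\delta$ by a subspace of polynomial dimension.

### 3. Domination by Fourier series

Write $k'\preceq k''$ if $k''-k'$ is positive semidefinite. The feature vectors of $k'$ are then images of those of $k''$ under a contraction, so it suffices to approximate the latter. For positive semidefinite kernels this order is preserved by products and averages.

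At a non-node vertex in a window $b$, the variable $s=\mu_uh-a_u$ lies in $[-b,b]$. Extend $1-\kappa_1$, as a function of $s-s'\in[-2b,2b]$, with period $4b$. It is bounded by $C\delta b$, and its derivative has total variation $O(\delta)$. Replacing Fourier coefficients by upper bounds on their moduli gives
$$
w_1\kappa_1\preceq1+\sum_{j\in\mathbb Z}\frac{C\delta b}{1+j^2}\,e^{i\pi j(s-s')/2b}.\tag{A2}
$$
At a node, $s=\mu_vh_v-a_v$ lies in $[-1,1]$. For $r\ne1$, the function $w_r\kappa_r$ and its first two derivatives are $O(\delta)$ on bounded sets, uniformly in $r$. So at a free node
$$
w_r\kappa_r\preceq\sum_j\frac{C\delta}{1+j^2}\,e^{i\pi j(s-s')/2}.
$$
At a fixed node we use the same bound without the factor $\delta$.

Expand the products of (A2), and regard each vertex where the sum is chosen as an additional free node. For a segment with window $b$, divide the cell of its upper node into $b$ equal blocks. This is possible because $b\le\Lambda_2\le1/\delta$, and both $b$ and $1/\delta$ are powers of two.

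A *label* specifies the additional nodes in order along each segment, their blocks, and the frequencies $j_v$ of all nodes. Each free node $v$ now has its depth $t_v$ in an interval $I_v$, which is a block or a cell. In both cases its coefficient is $C/((1+j_v^2)|I_v|)$. The dominating kernel is therefore
$$
\sum_{\text{labels}}\ \prod_v\frac C{1+j_v^2}\ \langle\varphi_X,\varphi_Y\rangle_{L^2(\prod I_v)},\qquad\varphi_X(\mathbf t)=\mathsf S\Big[\text{windows}\times\prod_v\varphi_v(h_v)\Big].
$$
The measure on $\prod I_v$ is uniform, and $\varphi_X=0$ for inadmissible depths. Each $\varphi_v$ is bounded by one and is $C(1+|j_v|)$-Lipschitz in $\mu_vh$.

Let the *size* of a label be its number of additional nodes plus $\sum_v\log(1+|j_v|)$. On the diagonal $X=Y$, the sum over labels weighted by $e^{\text{size}/2}$ is at most
$$
C^{\Lambda_1}\prod_v(1+C\delta b_v)^{1/\delta},
$$
which is polynomial. We may therefore keep only labels of size at most $\Lambda_3$.

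These labels are polynomially many. The choices of blocks number at most $C^{\Lambda_2+\Lambda_3}$, and the frequencies are counted using $\sum_j(1+|j|)^{-2}<\infty$. It remains to approximate $\varphi_X$ for one label.

### 4. Regularity in the depths

Let $\Delta_i$ be the Haar projection of generation $i$ on $I_v$, with $\Delta_0$ the mean. Its rank is at most $2^i$. For $\Delta_{\mathbf i}=\bigotimes_v\Delta_{i_v}$ and $|\mathbf i|=\sum i_v$, we claim
$$
\|\Delta_{\mathbf i}\varphi_X\|\le C^{\Lambda_3}\,2^{-|\mathbf i|/4}.\tag{A3}
$$
Granting this, keep the indices with $|\mathbf i|\le\Lambda_4$, as in sparse grid approximation [18]. With a larger $C$, the squared error is at most $C^{\Lambda_3}2^{-\Lambda_4/4}$, and the dimension is at most $C^{\Lambda_3}4^{\Lambda_4}$. This proves Proposition 3.

To prove (A3), split the free nodes by the parity of their generation in the enlarged skeleton. One class $\mathcal V$ carries at least half of $|\mathbf i|$. Drop the projections in the other variables and fix those variables. The parent and children of each $v\in\mathcal V$ then have fixed depths, so $t_v$ ranges over a fixed interval.

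Normalize each step of $\mathsf S$ to a probability, with expectation $\mathbb E^\circ$, and let $\lambda_j\le1$ be the mass of step $j$. Let $N_{s,t}$ be the product of the $\lambda_j$ and the relevant window indicators over $s<j\le t$. It lies in $[0,1]$ and is monotone in each endpoint.

We work from the leaves towards the root. Let $v\in\mathcal V$ have a parent at depth $t_0$ and $r$ children at depths $t_1,\dots,t_r$. The contribution $A_l$ of child $l$, with the projections below it applied, is a Hilbert-valued random variable. Suppose $\|A_l\|\le\beta_l$ almost surely. Given the past at $t_0$, the contribution of $v$ at depth $t$ is
$$
g(t)=\mathbb E^\circ_{t_0}\Big[N_{t_0,t}\,\varphi_v(h_t)\bigotimes_lM_l(t)\Big],\qquad M_l(t)=\mathbb E^\circ_t[N^l_{t,t_l}A_l].
$$
Take admissible depths $s_0<s_1<\cdots$, and write $\partial$ for increments along this sequence. We bound each factor.

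- Monotonicity gives $\sum|\partial N_{t_0,\cdot}|^2\le1$.
- The predictable parts of the increments of $M_l$ have expected total norm at most $\beta_l$, again by monotonicity. Telescoping $\mathbb E^\circ\|M_l\|^2$ then gives $\mathbb E^\circ\sum\|\partial M_l\|^2\le C\beta_l^2$.
- Let $N^\circ_t=\prod_{t_0<j\le t}\lambda_j\ge N_{t_0,t}$. For $s<s'$, (H3) gives $\mathbb E^\circ[N^\circ_{s'}\cosh(\mu_v(h_{s'}-h_s)/2)]\le\mathbb E^\circ N^\circ_s$. Hence
$$
\mathbb E^\circ\big[N^\circ_{s'}\,\mu_v^2(h_{s'}-h_s)^2\big]\le8\,\mathbb E^\circ[N^\circ_s-N^\circ_{s'}],
$$
and the right side telescopes.

The product rule and Jensen's inequality now give
$$
\sum\|\partial g\|^2\le C(1+|j_v|+r)^2\prod_l\beta_l^2 .
$$
The same bound holds after extending $g$ by zero to $I_v$. For $i\ge1$, $\|\Delta_ig\|^2$ is at most $2^{1-i}$ times the sum of the squared oscillations of $g$ on the $2^{i-1}$ dyadic blocks. Therefore
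$$
\|\Delta_ig\|\le C(1+|j_v|+r)\,2^{-i/2}\prod_l\beta_l ,
$$
and this also holds for $i=0$. At nodes outside $\mathcal V$ the bounds simply multiply. The product of the prefactors is at most $C^{\Lambda_3}$, which proves (A3). ∎

## Appendix B: Proof of the decoupling estimate

We prove Proposition 5. Write $\mathbb E_\ell$ for expectation given $\mathcal G_\ell$, and put
$$
x_\ell=V_\ell[X],\qquad y_\ell=V_\ell[Y],\qquad z_\ell=V_\ell[X+Y],\qquad g_\ell=\max(x_\ell,y_\ell).
$$
Let $\psi_\ell$ and $\psi'_\ell$ be the feature vectors of the conditional fields $X$ and $Y$.

### 1. Weights on histories

Let $\mu_1=m_2$ and $\mu_n=m_{n+1}-m_n$ for $n\ge2$. For $\ell\ge2$ we have $\sum_{n<\ell}\mu_n=m_\ell$. Also $\sum_n\mu_n/m_n\le C+\log(1/m_1)$. For a sequence $w$, define
$$
D_\ell(w)=\exp\sum_{n<\ell}m_{n+1}(w_{n+1}-w_n)=\exp\sum_{n<\ell}\mu_n(w_\ell-w_n).
$$
Suppose $w_\ell=V_\ell[W]$ with $|W|\le CB$, and let $\mathbb E^W$ refer to the tilt by $W$. Then
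$$
1\le\mathbb E_\ell e^{m_{\ell+1}(w_{\ell+1}-w_\ell)}\le1+C\delta B,\qquad\mathbb E_\ell D_n(w)\le2D_\ell(w)\quad(n\ge\ell),\tag{B1}
$$
$$
\mathbb E\Big[D_\ell(w)\exp\sum_{n<\ell}\mu_n(w_n-w_\ell)_+\Big]\le CB,\tag{B2}
$$
$$
\mathbb E[D_\ell(w)\,\gamma]\le C(\mathbb E^W\gamma)^{1/2}\qquad\text{for }\mathcal G_\ell\text{-measurable }0\le\gamma\le4 .\tag{B3}
$$

The lower bound in (B1) is Jensen's inequality. For the upper bounds, $D^\alpha$ is a supermartingale by (H3), and $D^\delta=1+O(\delta B)$.

The integrand in (B2) equals $\exp\sum\mu_n(w_\ell-w_n)_+$. On the event $\lfloor w_\ell\rfloor=\kappa$ it is at most
$$
e\cdot\exp\sum_{n<\ell}\theta_n(w_{n+1}-w_n),\qquad\theta_n=\sum_{n'\le n}\mu_{n'}1_{w_{n'}\le\kappa}\in[0,m_{n+1}].
$$
This has bounded expectation by the same argument. Summing over the $O(B)$ values of $\kappa$ gives (B2).

For (B3), let $D^*$ be the density of the tilt on $\mathcal G_\ell$. Apart from a bounded initial factor, $D^{2-2\delta}/D^*$ has exponent $m_n$ on the step $\mathcal G_n\to\mathcal F_n$ and exponent $(1-2\delta)m_{n+1}$ on the step $\mathcal F_n\to\mathcal G_{n+1}$. By (H3), $\mathbb E[D^2/D^*]\le C$. Cauchy–Schwarz gives (B3).

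We also have $D_\ell(g)\le D_\ell(x)+D_\ell(y)$, so $\mathbb ED_\ell(g)\le4$.

### 2. Reduction to covariances

Set
$$
\mathcal C_\ell=e^{-m_{\ell+1}g_\ell}\,\big|\mathbb E_\ell\langle\psi_{\ell+1},\psi'_{\ell+1}\rangle-\langle\mathbb E_\ell\psi_{\ell+1},\mathbb E_\ell\psi'_{\ell+1}\rangle\big| .
$$
The lower bound in (B1), applied to conditionally independent copies of $X$ and $Y$, gives
$$
e^{m_{\ell+1}v_\ell}\le\mathbb E_\ell e^{m_{\ell+1}v_{\ell+1}}+e^{m_{\ell+1}g_\ell}\,\mathcal C_\ell .
$$
Define $\tilde v_L=v_L$ and $e^{m_{\ell+1}\tilde v_\ell}=\mathbb E_\ell e^{m_{\ell+1}\tilde v_{\ell+1}}$. Since $m_L=1$, we have $v_L=V_L[X\oplus Y]$. By (H1), $\tilde v_\ell\ge g_\ell$.

The sequence $\tilde v/\alpha$ obeys the recursion with exponents $m_\ell$. Hence $\tilde v_1\le V_1[X\oplus Y]+C\delta B$.

Let $d_\ell=e^{-m_\ell g_\ell}(e^{m_\ell v_\ell}-e^{m_\ell\tilde v_\ell})_+$. Concavity of $s^\alpha$ gives
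$$
d_\ell\le\mathcal C_\ell+\mathbb E_\ell\big[e^{m_{\ell+1}(g_{\ell+1}-g_\ell)}d_{\ell+1}\big].
$$
Also $v_1-\tilde v_1\le d_1/m_1$. Iterating and using (3),
$$
\mathbb Ev_1\le\mathcal E[X\oplus Y]+C\delta B+\frac1{m_1}\sum_{\ell<L}\mathbb E[D_\ell(g)\,\mathcal C_\ell].\tag{B4}
$$

### 3. Histories seen by the testers

Put $\vartheta_\ell=e^{-m_\ell|x_\ell-y_\ell|}$ and $\Omega_\ell=D_\ell(g)\vartheta_\ell$. Since $0\le k\le\min(q,q')$, Eq. (B1) gives $\mathcal C_\ell\le2\vartheta_\ell$. The definition of $D$ gives
$$
\Omega_\ell\le\min(D_\ell(x),D_\ell(y)),\qquad\mathbb E_\ell\Omega_n\le C\Omega_\ell\quad(n\ge\ell).\tag{B5}
$$
For the second bound, if $x_\ell\le y_\ell$ then $\Omega_n/\Omega_\ell\le CD_n(x)/D_\ell(x)$, and (B1) applies.

Call the cut $n$ *regular* if $m_n|z_n-x_n-y_n|\le1$. The first cut is regular, because $m_1B$ is small. Let $\mathcal A_\ell$ be the event that all cuts up to $\ell$ are regular. Let $\mathcal B_\ell\subset\mathcal A_\ell$ be the event on which, in addition,
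$$
\vartheta_\ell\ge1/M,\qquad\Omega_\ell\le M,\qquad\sum_{n<\ell}\mu_n(w_n-w_\ell)_+\le\log M\quad\text{for }w=x,y .
$$
On $\mathcal A_\ell$ we have $\Omega_\ell^2\le D_\ell(x)D_\ell(y)\le CD_\ell(z)/m_1$. Markov's inequality and (B2) therefore give
$$
\mathbb E[\Omega_\ell;\mathcal A_\ell\setminus\mathcal B_\ell]\le C\epsilon^{-4}/M .\tag{B6}
$$
On $\mathcal B_\ell$ we have $D_\ell(g)\le M^2$.

Condition on $\mathcal G_\ell$, take $\kappa=\lceil g_\ell\rceil$, and let $W=W^{\ell,\kappa}$. Define the joint responses
$$
U_{ab}=\exp\big(m_{\ell+1}V_{\ell+1}[o_a(X-\kappa)+o_b(Y-\kappa)]\big),\qquad U=\sum_{a,b}U_{ab},
$$
and write $A=U_{*0}$, $A'=U_{0*}$ and $A''=U_{**}$. Then $U_{00}=1$. By (H4),
$$
U_{ab}\le R^2(1+A+A'+A'').
$$
On $\mathcal A_\ell$, Eq. (B1) bounds $\mathbb E_\ell(A+A'+A'')$ by $C$.

For a fixed value of $\kappa$, (H4) propagates the last display to all earlier cuts. On $\mathcal B_\ell\cap\{\lceil g_\ell\rceil=\kappa\}$ we obtain, for $n<\ell$,
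$$
V_n[W]\le\frac{2\log R}{m_{\ell+1}}+\frac3{m_n}+(x_n-x_\ell)_++(y_n-y_\ell)_+ .
$$
The null options give $V_\ell[W]\ge-2\log(d+2)/m_{\ell+1}$. Together these bounds show that $D_\ell(V[W])\ge1/\mathsf P$ on that event. Thus the testers give polynomial weight to every history in $\mathcal B_\ell$.

Define the $\mathcal G_\ell$-measurable variable
$$
\gamma=\sum_{n\in\{\ell,\ell+1\}}\sum_{a,b}\mathbb E^W\big[\,|\operatorname{Cov}(1_{\xi=a},1_{\xi'=b}|\mathcal G_n)|\ \big|\,\mathcal G_\ell\big]\le4 .
$$
Applying (B3) for each value of $\kappa$ yields
$$
\mathbb E[\gamma;\mathcal B_\ell]\le\mathsf P\sqrt\Gamma .\tag{B7}
$$

### 4. One step

We work on $\mathcal B_\ell$. By (H2), the tilted law of the history up to $\mathcal G_{\ell+1}$ and of $(\xi,\xi')$ has density proportional to $h\,U_{ab}$. Here $h\propto e^{-\delta m_{\ell+1}\mathcal E_\ell[W]}$ is normalized by $\mathbb E_\ell h=1$, so $h=1+O(\delta B)$. Note that $\mathbb E_\ell[hU]\le\mathsf P$.

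Let $p,p'$ be the marginals of $U_{ab}/U$, and let $e=\sum_{a,b}|U_{ab}-Up_ap'_b|$. Then $\mathbb E_\ell e\le\mathsf P\gamma$. The same quantity, formed from the matrix $\mathbb E_\ell[hU_{ab}]$, is also at most $\mathsf P\gamma$.

*Irregular cuts and large jumps.* Expanding a $2\times2$ minor gives
$$
|A''-AA'|\le CUe\le\mathsf P(1+A+A'+A'')\,e .
$$
Let $A_\wedge=\min(A,A')$. If the cut $\ell+1$ is irregular, then $|A''-AA'|\ge AA'/2$. If in addition $A_\wedge\ge1/R$ and $A''\le RA_\wedge$, it follows that $A_\wedge\le\mathsf Pe$. So at an irregular cut,
$$
A_\wedge\le1/R+A''/R+\mathsf Pe .
$$
At a regular cut with $A_\wedge>R$, we have $A_\wedge\le3A''/R$. Hence
$$
\mathbb E_\ell\big[A_\wedge;\ \text{cut }\ell+1\text{ is irregular or }A_\wedge>R\big]\le C/R+\mathsf P\gamma .\tag{B8}
$$

*Covariances.* Let $\psi,\psi'$ be the feature vectors of $X-\kappa$ and $Y-\kappa$ at the cut $\ell+1$. Then $\|\psi\|^2\le A$ and $\|\psi'\|^2\le A'$. Consider the linear forms
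$$
\lambda_a(p)=p_*+q(F_a)p_0-p_a .
$$
The variables $u_a=\lambda_a(U_{\cdot0})$ and $u'_b=\lambda_b(U_{0\cdot})$ equal $\langle\psi,\psi(F_a)\rangle$ and $\langle\psi',\psi(F_b)\rangle$.

The ratio $\lambda_a(U_{\cdot b})/U_{0b}$ is the kernel $k$ between $F_a$ and a tilted field, so it lies in $[0,R]$. Thus $\lambda_a(p)/p_0\in[0,R]$, and similarly for $p'$. Since $Up_0p_0'=1+O(e)$, we have
$$
u_a=\frac{\lambda_a(p)}{p_0}+O(Re),\qquad u'_b=\frac{\lambda_b(p')}{p'_0}+O(Re),
$$
$$
(\lambda_a\otimes\lambda_b)(U_{\cdot\cdot})=\frac{\lambda_a(p)\lambda_b(p')}{p_0p'_0}+O(R^2e).
$$
It follows that $|(\lambda_a\otimes\lambda_b)(U_{\cdot\cdot})-u_au'_b|\le CR^2e$.

The same algebra applies to the matrix $\mathbb E_\ell[hU_{ab}]$. Write $\operatorname{Cov}^h$ for covariance under $\mathbb E_\ell[h\,\cdot]$. Subtracting the two estimates gives $|\operatorname{Cov}^h(u_a,u'_b)|\le\mathsf P\gamma$. By (5), $|\operatorname{Cov}^h(\psi,\Pi\psi')|\le\mathsf P\gamma$.

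For the remainder, Lemma 4 gives
$$
|\langle\psi,(1-\Pi)\psi'\rangle|\le(\sqrt A+\sqrt{A'})/R+\sqrt{AA'}\,1_{A_\wedge>R}.
$$
Use $AA'\le A_\wedge(A+A')$, Cauchy–Schwarz and (B8). The expectation is then at most $CR^{-1/2}+\mathsf P\sqrt\gamma$. For independent copies of $\psi$ and $\psi'$ it is at most $CR^{-1/2}$, by Markov's inequality.

Finally, removing $h$ changes the covariance by at most $C\delta B$ times the sum of the two variances. Put
$$
\varsigma_\ell=e^{-m_{\ell+1}x_\ell}\,\mathbb E_\ell\|\psi_{\ell+1}-\mathbb E_\ell\psi_{\ell+1}\|^2,
$$
and define $\varsigma'_\ell$ likewise for $Y$. Since $D_\ell(g)e^{m_{\ell+1}(x_\ell-g_\ell)}\le D_\ell(x)$, we obtain on $\mathcal B_\ell$
$$
D_\ell(g)\,\mathcal C_\ell\le CM^2R^{-1/2}+\mathsf P\sqrt\gamma+C\delta B\big(D_\ell(x)\varsigma_\ell+D_\ell(y)\varsigma'_\ell\big).\tag{B9}
$$

### 5. Summation

The variances telescope. Let $s_\ell=e^{-m_\ell x_\ell}\|\psi_\ell\|^2\in[0,1]$. Apply (B1) to $X$, and to $X\oplus\tilde X$ with $\tilde X$ a conditionally independent copy. Using $k=q+q'-\mathcal K$,
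$$
e^{-m_{\ell+1}x_\ell}\|\mathbb E_\ell\psi_{\ell+1}\|^2\ge2-(1+C\delta B)(2-s_\ell)^{1/\alpha}\ge s_\ell-C\delta B .
$$
Hence $\mathbb E_\ell[D_{\ell+1}(x)s_{\ell+1}]\ge D_\ell(x)(\varsigma_\ell+s_\ell-C\delta B)$. Summing over $\ell$,
$$
\sum_\ell\mathbb E[D_\ell(x)\varsigma_\ell]\le2+CL\delta B\le CB\log(1/\epsilon).\tag{B10}
$$
The same bound holds for $Y$.

Next, $\Omega_{\ell+1}\le CD_\ell(g)A_\wedge$. By (B5)–(B8),
$$
\mathbb E[\Omega_{\ell+1};\mathcal A_\ell\setminus\mathcal A_{\ell+1}]\le C\epsilon^{-4}/M+CM^2/R+\mathsf P\sqrt\Gamma .
$$
Decompose according to the first irregular cut, and use (B5) and (B6) again. This gives
$$
\sum_\ell\mathbb E[\Omega_\ell;\mathcal B_\ell^c]\le CL^2(\epsilon^{-4}/M+M^2/R)+\mathsf P\sqrt\Gamma .
$$
Off $\mathcal B_\ell$ we use $D_\ell(g)\mathcal C_\ell\le2\Omega_\ell$. On $\mathcal B_\ell$ we use (B9), (B7) and (B10). Since $\Gamma\le\mathsf P$, we find
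$$
\sum_\ell\mathbb E[D_\ell(g)\,\mathcal C_\ell]\le CL^2\big(\epsilon^{-4}/M+M^2R^{-1/2}\big)+C\delta B^2\log(1/\epsilon)+\mathsf P\,\Gamma^{1/4}.
$$
With our parameters the right side is at most $C\epsilon^6+\mathsf P\,\Gamma^{1/4}$. Since $m_1\asymp\epsilon^4$, substitution in (B4) proves Proposition 5. ∎
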